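# Training Neural Networks through Subnetworks of Logarithmic Size

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model is too large for the devices that train it, each example can only be passed through a small subnetwork. Known guarantees for such training stop at an error floor, and for dropout with $k$ retained units this floor can be of order $1/k$. We determine how large the subnetworks have to be. For networks with analytic activations in mean-field scaling, $O(\log(1/\varepsilon))$ units suffice to find an $\varepsilon$-stationary point of the full model. This holds for every width and, in residual networks, for every depth. The full model is never evaluated, and the total work has the same order as for SGD. The method is dropout in which a few retained units are rescaled by fixed complex numbers. In terms of the radius of analyticity $\delta$, the required size is $\Theta(\delta^{-2}\log(1/\varepsilon))$ for small $\varepsilon$: we prove a matching lower bound for all methods that use polynomially many examples.

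## 1 Introduction

Many training methods compute gradients on a part of the model. Dropout (Srivastava et al., 2014) removes neurons, and stochastic depth (Huang et al., 2016) removes layers. Independent subnet training (Yuan et al., 2022) and federated submodel training (Alam et al., 2022) do so out of necessity, since a worker may be unable to hold the whole network. Their goal is still to optimize the full model. But the gradient of a random subnetwork is a biased estimate of the full gradient, and neither smaller steps nor more data remove the bias.

This leaves a basic question. *How large must the subnetworks be if the full model is to be trained to accuracy $\varepsilon$?*

Our starting point is the partial SGD template of Mohtashami, Jaggi and Stich (2022). It separates two choices: the mask, which says which parameters are updated, and the perturbation, which says where the gradient is computed. Their analysis shows that training succeeds as long as the resulting direction stays aligned with the true gradient. They take alignment as a hypothesis and do not ask how small a subnetwork can provide it.

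We keep the random mask of dropout and design the perturbation to force alignment. Dropout gives each of $k$ sampled units the weight $c_j=1/k$. The cumulant of order $q$ of the resulting noise is proportional to $\sum_j c_j^q$. Real weights cannot make this sum vanish for $q=2$. Complex weights can make it vanish for a number of orders that grows linearly with $k$, while the network stays close to a real one.

**Contributions**

- We show that subnetworks with $O(\delta^{-2}\log(1/(\delta\varepsilon)))$ units suffice, where $\delta$ is a radius of analyticity of the model. Each example takes one forward and one backward pass. A variant uses only real passes.
- We prove that for small $\varepsilon$ this size is optimal, in both $\delta$ and $\varepsilon$, among methods that use polynomially many examples. The dependence on $\varepsilon$ is optimal even with unlimited data.
- We verify our assumptions for fully connected and residual networks, with constants that do not depend on the number of units.

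## 2 Related Work

Convergence up to a neighborhood has been shown for gradient descent with compressed iterates (Khaled and Richtárik, 2019), for shallow networks with masked neurons (Liao and Kyrillidis, 2022), and for federated submodels (Zhou et al., 2023). Shulgin and Richtárik (2024) show that the bias of independent subnet training persists even on quadratics. Maass and Chizat (2026) show that dropout becomes equivalent to gradient masking as residual networks grow, a limit in which the subnetworks grow too. We hold the subnetwork size fixed. Our analyticity assumption is stronger than smoothness, but ordinary dropout still needs $k=\Omega(1/\varepsilon)$ under it (Section 3.3). Combinations of subnetworks have also been used to *represent* functions by dropout networks (Manita et al., 2022; Yao, 2026).

Our core problem is to estimate a function of a mean from $k$ samples. Jackknife, Taylor and extrapolation corrections of fixed order reduce the bias to a power of $1/k$ (Jiao and Han, 2020; Koltchinskii and Li, 2023; He and Kasiviswanathan, 2023). Randomized multilevel estimators are unbiased but need samples of unbounded size (Blanchet and Glynn, 2015). Watson (2024) reaches logarithmic circuit depth in randomized quantum simulation by extrapolating across many runs. We obtain exponentially small bias from one bounded evaluation, for every analytic function and in every dimension.

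Several of our ingredients have precedents. Stefanski (1989) cancels Gaussian noise by adding imaginary Gaussian noise. Complex step sizes raise the order of numerical integrators (Castella et al., 2009), and numbers with prescribed power sums appear in approximation theory (Danchenko, 2008). Our bias bound uses Lindeberg's replacement method. The descent argument is standard (Ghadimi et al., 2016). Our lower bound follows the strategy of Bullins, Hazan and Koren (2016), who construct distributions that cannot be told apart from a few attributes. We combine it with an oscillating perturbation of the kind used in deconvolution (Fan, 1991).

## 3 Convergence Analysis

A model consists of $N$ units, such as neurons or residual branches. The output of unit $i$ is multiplied by a *gate* $\nu_i$, and setting $\nu_i=0$ removes the unit. We write $F(\nu,\theta;\xi)$ for the loss on an example $\xi$. The full model has gates $u=(1/N,\dots,1/N)$, and the objective is

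$$f(\theta)=\mathbb E_\xi F(u,\theta;\xi),\qquad \theta\in\Theta .$$

The parameters form blocks $\theta_a$, indexed by distinct sets $a\subseteq[N]$ of size one or two. A block belongs either to a unit or to a connection between two units. Let $s=\max_a|a|$ and $\nu^a=\prod_{i\in a}\nu_i$. The domain $\Theta$ is a product of compact convex sets, one for each block.

### 3.1 Complex Dropout

Fix integers $m\ge r\ge1$ and let $k=m+r$. Choose $b_1,\dots,b_r\in\mathbb C$ with

$$\sum_j b_j=0,\qquad \sum_j b_j^q=-m^{1-q}\quad(2\le q\le r). \tag{1}$$

Lemma 7 obtains these numbers from the roots of one polynomial. Our weights are

$$c=(\underbrace{1/m,\dots,1/m}_{m},\,b_1,\dots,b_r).$$

They satisfy $\sum_jc_j=1$ and $\sum_jc_j^q=0$ for $2\le q\le r$. For example, $r=2$ gives $b_{1,2}=\pm\mathrm i/\sqrt{2m}$. Let $X_1,\dots,X_k$ be independent, uniformly random standard basis vectors of $\mathbb R^N$, and set

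$$\nu=\sum_{j=1}^k c_jX_j,\qquad g_a=\frac1{u^a}\operatorname{Re}\,\partial_{\theta_a}F(\nu,\theta;\xi). \tag{2}$$

At most $k$ gates are nonzero. In the language of partial SGD, the support of $\nu$ determines the mask, and its values determine the perturbation.

> **Algorithm 1: Complex Dropout**
>
> For $t=0,\dots,T-1$:
> 1. Draw $P$ fresh examples, and independent gates $\nu$ for each.
> 2. For each example, compute $g$ at $\theta_t$ by (2), using only its subnetwork.
> 3. Let $\bar g_t$ be the average, and set $\theta_{t+1}=\Pi_\Theta(\theta_t-\gamma\bar g_t)$.

### 3.2 Assumptions & Definitions

We use the mean-field norm $\|\theta\|^2=\sum_a u^a|\theta_a|^2$, where $|\cdot|$ is the Euclidean norm. Gradients are taken in the corresponding inner product, so $(\nabla f)_a=\partial_{\theta_a}f/u^a$. This normalization keeps gradients from shrinking merely because $N$ is large. We measure stationarity by

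$$\Gamma(\theta)=\operatorname{dist}\big(0,\nabla f(\theta)+\mathcal N_\Theta(\theta)\big),$$

where $\mathcal N_\Theta$ is the normal cone. In the interior of $\Theta$ this is $\|\nabla f(\theta)\|$. Let $F_0>0$ be an upper bound on $f(\theta_0)-\min_\Theta f$.

**Assumption 1** ($L$-smoothness). The gradient $\nabla f$ is $L$-Lipschitz on $\Theta$.

Let $\Delta\subset\mathbb R^N$ be the probability simplex, and let $\Delta_\delta\subset\mathbb C^N$ be the set of points at $\ell_1$-distance less than $\delta$ from it.

**Assumption 2** ($(M,\delta)$-analytic gates). There are $M>0$ and $\delta\in(0,1]$ such that, for all $\theta\in\Theta$, all $\xi$ and all blocks $a$,

$$\partial_{\theta_a}F(\nu,\theta;\xi)=\nu^a\,G_a(\nu,\theta;\xi).$$

Here $G_a$ is holomorphic in $\nu\in\Delta_\delta$, is real for real $\nu$, and satisfies $|G_a|\le M$.

The factor $\nu^a$ expresses that removed units receive no gradient. The assumption does not require any subnetwork to approximate the full model.

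### 3.3 Main Result

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $m=\lceil900r/\delta^2\rceil$ and $v=65N/m+4$.*

- *For every $r\ge1$ and $\theta\in\Theta$, the estimate (2) satisfies*
$$\|\mathbb Eg-\nabla f(\theta)\|^2\le20M^2m\,3^{-r},\qquad \mathbb E\|g\|^2\le M^2v^s .$$
- *Let $0<\varepsilon\le M$. Run Algorithm 1 with $\gamma=1/(2L)$ and*
$$r=\Big\lceil2\log_2\frac{800M}{\delta\varepsilon}\Big\rceil,\qquad P=\Big\lceil\frac{33M^2v^s}{\varepsilon^2}\Big\rceil,\qquad T=\Big\lceil\frac{54LF_0}{\varepsilon^2}\Big\rceil .$$
*Then $\frac1T\sum_{t=1}^T\mathbb E\,\Gamma(\theta_t)^2\le\varepsilon^2$, and every subnetwork has at most*
$$k=O\Big(\frac1{\delta^2}\log\frac{2M}{\delta\varepsilon}\Big)$$
*units.*

The size $k$ does not depend on $N$. By the first part, the expected update is aligned with the full gradient until that gradient is exponentially small in $k$.

A pass touches at most $k^s$ blocks. For $k\le N$ and $\varepsilon^2\le LF_0$, the whole run therefore makes $O(N^sLF_0M^2/\varepsilon^4)$ block evaluations. This is the usual bound for SGD on a full model with $\Theta(N^s)$ blocks and gradient variance of order $M^2$.

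The theorem rests on the following dimension-free estimate. Both are proved in Appendix A.

**Lemma 2.** *Let $\delta\in(0,1]$ and $m\ge900r/\delta^2$. Then $\nu\in\Delta_\delta$ always. Every holomorphic $\Phi:\Delta_\delta\to\mathbb C$ with $|\Phi|\le1$ satisfies*

$$|\mathbb E\,\Phi(\nu)-\Phi(u)|\le m\,3^{-r}.$$

For the lower bound we allow much more than Algorithm 1 uses. A *$k$-subnetwork method* processes independent examples one at a time. For each example it chooses a set of at most $k$ units, using its history and internal randomness. It is then shown the entire function $(\nu,\theta)\mapsto F(\nu,\theta;\xi)$ for gates supported on that set. This permits arbitrary perturbations, repeated passes and higher derivatives. Finally it outputs some $\hat\theta\in\Theta$.

**Theorem 3.** *There is an absolute constant $c_0\in(0,1]$ with the following property. For every $k\ge1$ and $\delta\in(0,1/4]$, there is a logistic model with $N=2k$ units that satisfies Assumptions 1 and 2 with $L=1$, $M=2$ and $F_0=1$. For every $k$-subnetwork method that uses $n\ge1$ examples, some data distribution for this model gives*

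$$\mathbb E\,\Gamma(\hat\theta)\ \ge\ c_0\,\delta^7\exp\Big(-76\,\delta\min\big\{k,\sqrt{k\log(8n)}\big\}\Big).$$

**Corollary 4.** *Fix $A\ge5$. Let $\delta\le1/4$ and $\varepsilon\le c_0^2\delta^{14}$. Consider all models that satisfy the assumptions with $L=1$, $M=2$, $F_0=1$ and radius $\delta$. The least $k$ for which a $k$-subnetwork method guarantees $\mathbb E\,\Gamma(\hat\theta)\le\varepsilon$ from at most $(N/\varepsilon)^A$ examples is*

$$k=\Theta_A\big(\delta^{-2}\log(1/\varepsilon)\big).$$

*With no restriction on the number of examples, $k=\Omega(\delta^{-1}\log(1/\varepsilon))$ is still necessary.*

The proofs are in Appendix B. We next turn to specific models. In both architectures below, the data are bounded and the loss $\ell(z,y)$ is real-analytic, as the squared and logistic losses are.

**Fully Connected Networks** Take $H$ layers of $N/H$ units. The first layer holds the inputs, $h_i=x_i$. A later unit $j$ computes

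$$z_j=H\sum_{i\in\text{previous layer}}\nu_i\theta_{ij}h_i,\qquad h_j=\sigma(z_j).$$

The loss is $\ell(z_{\rm out},y)$, where $z_{\rm out}=H\sum_{j\in\text{last layer}}\nu_j\theta_jh_j$. At $\nu=u$, each sum is an average over a layer. Weights lie in $[-B,B]$, and $\sigma$ is real-analytic. This includes tanh, sigmoid, softplus, GELU and SiLU.

**Residual Networks** Divide the units into any number of layers of any sizes. With $z_0=x$, let

$$z_l=z_{l-1}+\sum_{i\in\text{layer }l}\nu_i\,\phi(z_{l-1},\theta_i),$$

and apply $\ell$ to the last state. Each $\theta_i$ lies in a compact convex set $\Theta_0$. The branch $\phi$ is real-analytic and satisfies $|\phi(z,\theta_i)|\le B(1+|z|)$ for real $z$ and $\theta_i\in\Theta_0$.

**Lemma 5.** *Both architectures satisfy Assumptions 1 and 2. For fully connected networks, $L,M,\delta$ depend only on $H,B,\sigma,\ell$ and the bound on the data. For residual networks, they depend only on $\phi,\Theta_0,\ell$ and the bound on the data.*

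The proof is in Appendix C. In particular, a residual network of any width and depth can be trained through subnetworks with $O(\log(1/\varepsilon))$ branches *in total*.

**Ordinary Dropout** Suppose that (2) uses any real weights with $\sum_jc_j=1$. Let $F=\frac12(\sum_i\nu_i\theta_ix_i-1)^2$ and $\Theta=[-2,2]^N$, with independent $x_i$ uniform on $\{0,2\}$. This model satisfies both assumptions with absolute constants.

The method now minimizes $\mathbb E_{\nu,x}F$, which is strictly convex and symmetric in the coordinates. At $\theta=\beta\mathbf 1$ it equals $\frac12((\beta-1)^2+\kappa\beta^2)$, where $\kappa=\mathbb E\sum_i\nu_i^2\ge1/k$. Its only stationary point is thus $\beta=1/(1+\kappa)$. For $N\ge2k$, this point has

$$\Gamma=\frac{\kappa-1/N}{1+\kappa}\ge\frac1{4k}.$$

Dropout with real weights therefore needs exponentially larger subnetworks than Algorithm 1.

### 3.4 Real-Valued Training Scheme

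The complex pass can be replaced by a signed combination of real passes through the same subnetwork. Define

$$\nu(t)=\sum_j(\operatorname{Re}c_j+t\operatorname{Im}c_j)X_j,$$

so that $\nu(\mathrm i)=\nu$. Let $t_l=l/q$ for $l=0,\dots,q$, and let $\lambda_l=\prod_{l'\ne l}(\mathrm i-t_{l'})/(t_l-t_{l'})$ be the Lagrange weights for evaluation at $\mathrm i$. Set

$$\hat g_a=\frac1{u^a}\sum_{l=0}^q(\operatorname{Re}\lambda_l)\,\partial_{\theta_a}F(\nu(t_l),\theta;\xi).$$

**Lemma 6.** *Choose $m$ as in Theorem 1 with $\delta/17$ in place of $\delta$, and let $q\ge6$. Then $\|\mathbb E\hat g-\mathbb Eg\|\le200M2^{-q}$ and $\mathbb E\|\hat g\|^2\le4M^2v^s$.*

The proof is in Appendix D. The second part of Theorem 1 uses only the bias and the second moment. It therefore holds for $\hat g$ as well, with different absolute constants and $O(\log(2M/\varepsilon))$ real passes per example.

## 4 Future Work

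Our upper bound does not cover deep ReLU networks, which are not analytic in their gates. The radius $\delta$ in Lemma 5 shrinks as the weights grow and, for fully connected networks, as the depth grows. Corollary 4 shows that the factor $\delta^{-2}$ is necessary in the worst case, but trained networks may behave better. We have not optimized constants or run experiments. For methods that use more than polynomially many examples, our bounds leave the dependence on the radius between $\delta^{-1}$ and $\delta^{-2}$.

## 5 Conclusion

We determined how large subnetworks must be to train an analytic model that is never evaluated in full. A suitable perturbation makes the error floor of dropout exponentially small in the subnetwork size. The resulting size, $\Theta(\delta^{-2}\log(1/\varepsilon))$, is optimal among methods that use polynomially many examples.

## References

- Alam, Liu, Yan and Zhang (2022). FedRolex: Model-heterogeneous federated learning with rolling sub-model extraction. *NeurIPS*.
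- Blanchet and Glynn (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*.
- Bullins, Hazan and Koren (2016). The limits of learning with missing data. *NIPS*.
- Castella, Chartier, Descombes and Vilmart (2009). Splitting methods with complex times for parabolic equations. *BIT*.
- Danchenko (2008). Approximation properties of sums of the form $\sum_k\lambda_kh(\lambda_kz)$. *Mathematical Notes*.
- Fan (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*.
- Ghadimi, Lan and Zhang (2016). Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Mathematical Programming*.
- He and Kasiviswanathan (2023). Debiasing conditional stochastic optimization. *NeurIPS*.
- Huang, Sun, Liu, Sedra and Weinberger (2016). Deep networks with stochastic depth. *ECCV*.
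- Jiao and Han (2020). Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Transactions on Information Theory*.
- Khaled and Richtárik (2019). Gradient descent with compressed iterates. Preprint.
- Koltchinskii and Li (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.
- Liao and Kyrillidis (2022). On the convergence of shallow neural network training with randomly masked neurons. *TMLR*.
- Maass and Chizat (2026). Dropout and random gradient masking are asymptotically equivalent in large ResNets. arXiv:2607.16761.
- Manita, Peletier, Portegies, Sanders and Senen-Cerda (2022). Universal approximation in dropout neural networks. *JMLR*.
- Mohtashami, Jaggi and Stich (2022). Masked training of neural networks with partial gradients. *AISTATS*.
- Shulgin and Richtárik (2024). Towards a better theoretical understanding of independent subnetwork training. *ICML*.
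- Srivastava, Hinton, Krizhevsky, Sutskever and Salakhutdinov (2014). Dropout: A simple way to prevent neural networks from overfitting. *JMLR*.
- Stefanski (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics*.
- Watson (2024). Randomly compiled quantum simulation with exponentially reduced circuit depths. Preprint.
- Yao (2026). Approximation property of dropout neural networks: Sobolev rates and confidence bounds. arXiv:2610.02253.
- Yuan, Wolfe, Dun, Tang, Kyrillidis and Jermaine (2022). Distributed learning of fully connected neural networks using independent subnet training. *PVLDB*.
- Zhou, Lan, Venkataramani and Ding (2023). Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction. *NeurIPS*.

## A Proof of Theorem 1

We first show that small power sums are realized by small numbers.

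**Lemma 7.** *Let $\rho>0$, and let $p_1,\dots,p_r\in\mathbb C$ satisfy $|p_q|\le r\rho^q$. There are $b_1,\dots,b_r\in\mathbb C$ with $|b_j|\le8\rho$ and $\sum_jb_j^q=p_q$ for $1\le q\le r$.*

*Proof.* Let $E(z)=\exp(-\sum_{q\le r}p_qz^q/q)$, and let $Q$ be its Taylor polynomial of degree $r$. Since $Q(0)=1$, we can write $Q(z)=\prod_{j=1}^r(1-b_jz)$, allowing $b_j=0$. Near zero, $\log Q=\log E+O(z^{r+1})$. Comparing coefficients gives the power sums.

For $\rho|z|<1$, the hypothesis gives

$$(1-\rho|z|)^r\le|E(z)|\le(1-\rho|z|)^{-r}.$$

By Cauchy's estimate on $|z|=1/(2\rho)$, the coefficient of $z^j$ in $E$ has modulus at most $2^r(2\rho)^j$. Hence, for $|z|\le1/(8\rho)$,

$$|E(z)-Q(z)|\le2^r\sum_{j>r}4^{-j}=\tfrac13\,2^{-r}<(7/8)^r\le|E(z)|.$$

So $Q$ has no zero in this disc, and $|b_j|\le8\rho$. ∎

For $l=0,\dots,m$, apply the lemma with $\rho=1/\sqrt{mr}$, $p_1=0$ and $p_q=-l\,m^{-q}$ for $q\ge2$. The hypothesis holds because $m\ge r$ implies $m^{1-q}\le r\rho^q$ for $q\ge2$. Call the result $b^{(l)}$. Then $b^{(0)}=0$, and $b^{(m)}$ is the solution of (1), which is unique up to order by Newton's identities. For $m\ge900r/\delta^2$ we obtain

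$$\sum_j|b_j^{(l)}|\le8\sqrt{r/m}\le\frac{8\delta}{30},\qquad \sum_j|c_j|\le2,\qquad \sum_j|c_j|^2\le\frac{65}m. \tag{3}$$

*Proof of Lemma 2.* The first $m$ terms of $\nu$ sum to a point of $\Delta$, so (3) gives $\nu\in\Delta_\delta$.

When $k\ll N$, the point $\nu$ is far from $u$ in $\ell_1$, and a Taylor expansion at $u$ need not converge there. We instead connect the two points by small moves, adjusting the complex weights at each move. Define

$$\nu^{(l)}=\frac1m\sum_{j\le l}X_j+\Big(1-\frac lm\Big)u+\sum_{j=1}^rb_j^{(l)}X_{m+j}.$$

Then $\nu^{(0)}=u$ and $\nu^{(m)}=\nu$. Fix $l\ge1$, write $Y_j=X_j-u$, and put

$$w=\frac1m\sum_{j<l}X_j+\Big(1-\frac{l-1}m\Big)u\in\Delta .$$

Since each $b^{(l)}$ sums to zero, we have $\nu^{(l)}=w+Z$ and $\nu^{(l-1)}=w+Z'$, where

$$Z=\frac{Y_l}m+\sum_jb_j^{(l)}Y_{m+j},\qquad Z'=\sum_jb_j^{(l-1)}Y_{m+j}.$$

Both vectors are independent of $w$. In the sums over $j$ we may replace $Y_{m+j}$ by $X_{m+j}$. So both have $\ell_1$-norm at most $2/m+8\sqrt{r/m}\le10\sqrt{r/m}\le\delta/3$.

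We claim that every holomorphic polynomial of degree at most $r$ has the same expectation at $Z$ and at $Z'$. For $\zeta\in\mathbb C^N$ near zero, expand

$$\log\mathbb E e^{\zeta^\top Y_1}=\sum_{q\ge2}K_q(\zeta),$$

where $K_q$ is homogeneous of degree $q$. There is no linear term because $\mathbb EY_1=0$. By independence,

$$\log\mathbb Ee^{\zeta^\top Z}=\sum_{q\ge2}\Big(m^{-q}+\sum_j(b_j^{(l)})^q\Big)K_q(\zeta),\qquad
\log\mathbb Ee^{\zeta^\top Z'}=\sum_{q\ge2}\Big(\sum_j(b_j^{(l-1)})^q\Big)K_q(\zeta).$$

For $q\le r$, both coefficients equal $-(l-1)m^{-q}$. The two moment generating functions therefore agree to order $r$, which proves the claim.

Now condition on $w$ and expand $\Phi(w+z)=\sum_q\Phi_q(z)$ into homogeneous polynomials. Cauchy's estimate for $t\mapsto\Phi(w+tz)$ gives $|\Phi_q(z)|\le(\|z\|_1/\delta)^q$. The terms with $q\le r$ cancel by the claim, so

$$|\mathbb E\,\Phi(\nu^{(l)})-\mathbb E\,\Phi(\nu^{(l-1)})|\le2\sum_{q>r}3^{-q}=3^{-r}.$$

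Summing over $l$ finishes the proof. ∎

*Proof of Theorem 1.* Let $\bar\nu=\sum_j|c_j|X_j$, so that $|\nu_i|\le\bar\nu_i$. By (3),

$$\mathbb E\bar\nu_i\le\frac2N,\qquad \mathbb E\bar\nu_i^2\le\frac{65}{mN}+\frac4{N^2}=\frac v{N^2}.$$

For $i\ne i'$ and $p\in\{1,2\}$, we have $\mathbb E\bar\nu_i^p\bar\nu_{i'}^p\le\mathbb E\bar\nu_i^p\,\mathbb E\bar\nu_{i'}^p$. To see this, expand the product. A term that uses the same $X_j$ for both units vanishes, and every other term factorizes. Hence

$$\mathbb E\bar\nu^a\le4u^a,\qquad \mathbb E(\bar\nu^a)^2\le v^{|a|}(u^a)^2. \tag{4}$$

*Second moment.* Since $|g_a|\le M\bar\nu^a/u^a$, (4) gives $\mathbb E\|g\|^2\le M^2\sum_au^av^{|a|}$. This is at most $M^2v$ if $s=1$, and at most $M^2(v+v^2/2)\le M^2v^2$ if $s=2$.

*Bias.* Let $d=\mathbb Eg-\nabla f(\theta)$. Choose real unit vectors $e_a$ with $e_a^\top d_a=|d_a|$, and define

$$\Phi_\xi(\nu)=\sum_a\nu^a\,e_a^\top G_a(\nu,\theta;\xi).$$

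On $\Delta_\delta$ we have $\|\nu\|_1\le2$, so $|\Phi_\xi|\le M(\|\nu\|_1+\|\nu\|_1^2/2)\le4M$. Lemma 2 gives

$$\sum_au^a|d_a|=\operatorname{Re}\,\mathbb E\big[\Phi_\xi(\nu)-\Phi_\xi(u)\big]\le4Mm3^{-r}.$$

By (4), $|d_a|\le5M$ for every $a$. Therefore $\|d\|^2\le20M^2m3^{-r}$, which completes the first part.

*Convergence.* Let $\eta_t=\bar g_t-\nabla f(\theta_t)$ and $D_t=\theta_{t+1}-\theta_t$. The projection step gives $-\bar g_t-2LD_t\in\mathcal N_\Theta(\theta_{t+1})$. It follows that

$$\langle\bar g_t,D_t\rangle\le-2L\|D_t\|^2,\qquad \Gamma(\theta_{t+1})\le\|\eta_t\|+3L\|D_t\|.$$

By smoothness and Young's inequality,

$$f(\theta_{t+1})\le f(\theta_t)+\langle\bar g_t-\eta_t,D_t\rangle+\frac L2\|D_t\|^2\le f(\theta_t)-L\|D_t\|^2+\frac{\|\eta_t\|^2}{2L}.$$

Combining these bounds,

$$\Gamma(\theta_{t+1})^2\le2\|\eta_t\|^2+18L^2\|D_t\|^2\le11\|\eta_t\|^2+18L\big(f(\theta_t)-f(\theta_{t+1})\big).$$

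We average over $t$ and apply the first part:

$$\frac1T\sum_{t=1}^T\mathbb E\,\Gamma(\theta_t)^2\le\frac{18LF_0}T+\frac{11M^2v^s}P+220M^2m3^{-r}.$$

The first two terms are each at most $\varepsilon^2/3$. So is the third, because

$$m3^{-r}\le901\,\delta^{-2}r3^{-r}\le901\,\delta^{-2}2^{-r}\le\frac{901\,\varepsilon^2}{800^2M^2}.\qquad∎$$

## B Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.*

**The model.** Let $B=1/(4\delta)\ge1$, $N=2k$, $\Theta=[-2,2]^N$ and $\theta_0=0$. For $x\in[-1,1]^N$ and $y\in\{\pm1\}$, let

$$z=B\sum_i\nu_i\theta_ix_i,\qquad F=B^{-2}\log(1+e^{-2yz})=B^{-2}\big(\log(2\cosh z)-yz\big).$$

Then $G_i=B^{-1}x_i(\tanh z-y)$. On $\Delta_\delta$ we have $|\operatorname{Im}z|\le2B\delta<\pi/4$, so $|\tanh z|\le1$ and $M=2$ is valid. The function $f$ is convex. Its second derivative in a direction $\vartheta$ is at most $\mathbb E(\sum_i\vartheta_ix_i/N)^2\le\|\vartheta\|^2$, so $L=1$ is valid. Also $f\ge0$ and $f(0)\le1$. A subnetwork reveals at most $y$ and $k$ coordinates of $x$.

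**Two distributions.** Let

$$\omega=\min\Big\{\frac\pi2,\sqrt{\frac{2\log(8n)}k}\Big\}.$$

Since $\cos(\pi/2)=0$ and $\cos\omega\le e^{-\omega^2/2}$ on $[0,\pi/2]$, we have $\cos^k\omega\le1/(8n)$.

Write $S=\sum_ix_i$. Under the uniform distribution on $\{\pm1\}^N$, we have $\mathbb E\cos\omega S=\cos^N\omega$. Let $Q_\pm$ have density $1\pm\frac12(\cos\omega S-\cos^N\omega)$ with respect to that distribution. Put $p=1/(10B)$, and define $\mathcal D_\pm$ as follows.

- With probability $p$, draw $x\sim Q_\pm$ and an independent uniform label.
- Otherwise, take $x=\mathbf 1/B$ and a label with mean $\tau$. The value of $\tau$ is chosen below and is the same for both distributions.

For a set $J$ of $k$ coordinates, the uniform distribution satisfies

$$\mathbb E[\cos\omega S\mid x_J]=\cos^k\omega\cdot\cos\Big(\omega\sum_{i\in J}x_i\Big).$$

So the two laws of $(x_J,y)$ are within total variation distance $\cos^k\omega\le1/(8n)$. Coupling the examples one at a time shows that the two laws of $\hat\theta$ are within distance $1/8$.

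**The objectives differ.** Let $f_\pm$ be the two objectives, and set

$$\psi_\pm(\beta)=B^2f_\pm(\beta\mathbf 1)=p\,\mathbb E_{Q_\pm}\log\Big(2\cosh\frac{\beta BS}N\Big)+(1-p)\big(\log(2\cosh\beta)-\tau\beta\big).$$

These functions satisfy $0\le\psi_\pm''\le pB^2+1\le2B$. Their difference vanishes at zero and does not depend on $\tau$.

The Fourier transform of $\operatorname{sech}^2$ is $\pi t/\sinh(\pi t/2)$. Inverting it and integrating twice gives

$$\log\cosh z=\int_0^\infty\frac{1-\cos tz}{t\sinh(\pi t/2)}\,dt .$$

Let $C(\varphi)$ be the covariance of $\cos\omega S$ and $\cos\varphi S$ under the uniform distribution. Then

$$\psi_-(1)-\psi_+(1)=p\int_0^\infty\frac{C(tB/N)}{t\sinh(\pi t/2)}\,dt,$$

where

$$C(\varphi)=\frac{\cos^N(\omega-\varphi)+\cos^N(\omega+\varphi)}2-(\cos\omega\cos\varphi)^N .$$

Since $N$ is even, convexity of the $N$th power shows that $C\ge0$ everywhere. For $\varphi\in[\omega,\omega+1/N]$, we have

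$$C(\varphi)\ge\tfrac12\cos^N(1/N)-\cos^N\omega\ge\tfrac38-\tfrac18=\tfrac14 .$$

The corresponding values of $t$ form an interval of length $1/B$ on which $t\le2\omega k/B+1$. Using $t\sinh(\pi t/2)\le e^{3t}/2$, we obtain

$$\psi_-(1)-\psi_+(1)\ge2\alpha,\qquad\text{where }\alpha=\frac{e^{-3}}{40B^2}\,e^{-6\omega k/B}.$$

**No point is nearly stationary for both.** By the mean value theorem, some $\beta_1\in(0,1)$ satisfies $\psi_-'(\beta_1)-\psi_+'(\beta_1)\ge2\alpha$. Choose $\tau$ so that $\psi_-'(\beta_1)+\psi_+'(\beta_1)=0$. This is a valid label mean, because

$$0\le\tau\le\tanh1+\frac{pB}{1-p}<1 .$$

Now $\psi_-'(\beta_1)\ge\alpha$ and $\psi_+'(\beta_1)\le-\alpha$. For $\beta\ge\beta_1$, convexity and the bound on $\psi_-''$ give

$$\psi_-(\beta)\ge\psi_-(\beta_1)\ge\psi_-\Big(\beta_1-\frac\alpha{2B}\Big)+\frac{\alpha^2}{4B}.$$

The symmetric statement holds for $\psi_+$ and $\beta\le\beta_1$. Both comparison points lie in $[-2,2]$.

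Let $\beta$ be the average of the coordinates of $\theta\in\Theta$. Since $f_\pm$ are convex and invariant under permutations, $f_\pm(\theta)\ge f_\pm(\beta\mathbf 1)$. The domain has diameter $4$, so convexity also gives $\Gamma(\theta)\ge(f(\theta)-\min_\Theta f)/4$. Hence $\Gamma(\theta)\ge\alpha^2/(16B^3)$ holds under $\mathcal D_-$ if $\beta\ge\beta_1$, and under $\mathcal D_+$ otherwise.

The two laws of $\hat\theta$ are within distance $1/8$. Under one of the two distributions, $\hat\theta$ therefore falls on the bad side with probability at least $7/16$. For that distribution,

$$\mathbb E\,\Gamma(\hat\theta)\ge\frac{7\alpha^2}{256B^3}\ge c_0\,\delta^7e^{-48\delta\omega k}.$$

Finally, $48\omega k\le76\min\{k,\sqrt{k\log(8n)}\}$. ∎

*Proof of Corollary 4.* For the upper bound, output a uniformly random iterate of Algorithm 1. Since $\varepsilon\le\delta$, Theorem 1 gives $k=O(\delta^{-2}\log(1/\varepsilon))$. Since $v\le69N$ and $\varepsilon\le4^{-14}$, the number of examples is $TP\le(N/\varepsilon)^5$.

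For the lower bound, note that $c_0\delta^7\ge\sqrt\varepsilon$. Theorem 3 then forces

$$76\,\delta\min\big\{k,\sqrt{k\log(8n)}\big\}\ge\tfrac12\log(1/\varepsilon).$$

This proves the claim for unrestricted $n$. Now let $n\le(2k/\varepsilon)^A$. If $k\le1/\varepsilon$, then $\log(8n)=O_A(\log(1/\varepsilon))$, and the display gives $k=\Omega_A(\delta^{-2}\log(1/\varepsilon))$. If $k>1/\varepsilon$, the same bound holds because $\varepsilon^{-1/2}$ exceeds both $\delta^{-2}$ and $\log(1/\varepsilon)$. ∎

## C Proof of Lemma 5

A real-analytic map extends holomorphically to a complex neighborhood of any compact ball. On a smaller neighborhood, the extension and its first two derivatives are bounded. Throughout, write $\nu=w+\eta$ with $w\in\Delta$ and $\|\eta\|_1<\delta\le1$, so that $\|\nu\|_1\le2$. All constants depend only on the quantities listed in the lemma.

**Fully connected networks.** For gates $w\in\Delta$, induction over the layers puts every $z_j$ and $z_{\rm out}$ in a fixed interval $[-R,R]$. Choose $\rho>0$ and $C\ge1$ such that $\sigma$, $\ell(\cdot,y)$ and their first two derivatives are bounded by $C$ on the complex $\rho$-neighborhood of this interval. Take $C$ to bound the inputs as well.

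Let $d_l$ be the largest difference between the preactivations of layer $l$ under $\nu$ and under $w$. Set $d_1=0$, and count the output as layer $H+1$. As long as $d_{l-1}<\rho$,

$$d_l\le HBC\,(d_{l-1}+\delta).$$

A small constant $\delta$ therefore keeps every $d_l$ below $\rho$. The forward pass is then bounded and holomorphic on $\Delta_\delta$.

Backpropagation gives $\partial F/\partial h_i=\nu_i\pi_i$. In the last layer, $\pi_j=H\theta_j\ell'(z_{\rm out},y)$. In earlier layers,

$$\pi_i=H\sum_{j\in\text{next layer}}\nu_j\pi_j\sigma'(z_j)\theta_{ij}.$$

These quantities are bounded because $\|\nu\|_1\le2$. Assumption 2 holds with $G_{ij}=H\pi_j\sigma'(z_j)h_i$ and $G_j=H\ell'(z_{\rm out},y)h_j$.

For smoothness, compare two parameter vectors $\theta$ and $\tilde\theta$ at $\nu=u$. Let $[\cdot]$ denote the root mean square over a layer, or over the weights between two layers. Every sum above is now an average, and $[\theta-\tilde\theta]\le H\|\theta-\tilde\theta\|$. By Cauchy–Schwarz,

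$$[z-\tilde z]_{\text{layer }l}\le BC\,[z-\tilde z]_{\text{layer }l-1}+CH\|\theta-\tilde\theta\|.$$

So all forward differences are $O(\|\theta-\tilde\theta\|)$. Each summand in the recursion for $\pi$ is a product of bounded factors, and $\sigma'$ and $\ell'$ are Lipschitz. Backward induction therefore gives $[\pi-\tilde\pi]=O(\|\theta-\tilde\theta\|)$ in each layer. The same bound follows for the products $G_{ij}$ and $G_j$, which proves Assumption 1.

**Residual networks.** Write $w_{(l)}=\sum_{i\in\text{layer }l}w_i$ and $\eta_{(l)}=\sum_{i\in\text{layer }l}|\eta_i|$. For gates $w$, every state satisfies

$$1+|z_l|\le(1+|x|)\prod_{l'}(1+Bw_{(l')})\le(1+|x|)e^B.$$

So the states lie in a fixed ball. Choose $\rho>0$ and $C\ge1$ such that $\phi$, $\ell$ and their first two derivatives are bounded by $C$ for $z$ in the complex $\rho$-neighborhood of this ball and $\theta_i\in\Theta_0$.

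Let $d_l=|z_l(\nu)-z_l(w)|$. As long as $d_{l-1}<\rho$,

$$d_l\le(1+Cw_{(l)})\,d_{l-1}+C\eta_{(l)}.$$

Thus $d_l\le Ce^C\|\eta\|_1<\rho$ for $\delta=\min\{1,\rho e^{-C}/C\}$, and the forward pass is holomorphic on $\Delta_\delta$.

The adjoints $\pi_l=\partial F/\partial z_l$ satisfy

$$\pi_{l-1}=\Big(I+\sum_{i\in\text{layer }l}\nu_i\,\partial_z\phi(z_{l-1},\theta_i)\Big)^{\!\top}\pi_l,$$

so $|\pi_l|\le Ce^{2C}$. For $i$ in layer $l$, we have $G_i=\partial_\theta\phi(z_{l-1},\theta_i)^\top\pi_l$. Assumption 2 holds with $M=C^2e^{2C}$.

For smoothness, take $\nu=u$ and let $D=\frac1N\sum_i|\theta_i-\tilde\theta_i|\le\|\theta-\tilde\theta\|$. The forward recursion gives $|z_l-\tilde z_l|\le Ce^CD$. The backward recursion gives

$$|\pi_{l-1}-\tilde\pi_{l-1}|\le(1+Cu_{(l)})|\pi_l-\tilde\pi_l|+\frac MN\sum_{i\in\text{layer }l}\big(|z_{l-1}-\tilde z_{l-1}|+|\theta_i-\tilde\theta_i|\big).$$

The final adjoints differ by $O(D)$, so all adjoints do. Hence $|G_i-\tilde G_i|=O(|\theta_i-\tilde\theta_i|+D)$. Taking the root mean square over $i$ proves Assumption 1. ∎

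## D Proof of Lemma 6

Fix the sampled units and the example, and let $\chi_a(t)=\partial_{\theta_a}F(\nu(t),\theta;\xi)/u^a$. For complex $|t|\le16$, each weight in $\nu(t)$ has modulus at most $17|c_j|$, and the first $m$ weights are unchanged. By (3) with $\delta/17$ in place of $\delta$, we have $\nu(t)\in\Delta_\delta$.

So $\chi_a$ is holomorphic on this disc and bounded there by $17^2W_a$, where $W_a=M\bar\nu^a/u^a$. On $|t|\le1$, it differs from its Taylor polynomial of degree $q$ by at most $17^2W_a16^{-q}/15$. Interpolation is exact for that polynomial, and

$$\sum_l|\lambda_l|\le2^{q/2}\sum_l\frac{q^q}{l!\,(q-l)!}\le(2\sqrt2\,e)^q\le8^q .$$

The values $\chi_a(t_l)$ are real, and $g_a=\operatorname{Re}\chi_a(\mathrm i)$. Therefore

$$|\hat g_a-g_a|\le(1+8^q)\,\frac{17^2}{15}\,16^{-q}\,W_a\le40\cdot2^{-q}\,W_a .$$

By (4), $\mathbb EW_a\le4M$. Together with $\sum_au^a\le3/2$, this gives the first claim. For $q\ge6$ we have $|\hat g_a|\le2W_a$, and the second-moment calculation of Appendix A gives the second claim. ∎
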